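# A Short Proof of the Regret Bound for Graphical Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the regret and running time guarantees of Amin, Kearns and Syed for graphical bandit problems. It consists of a cancellation on a tree, a determinant calculation and Hoeffding's lemma. The leading constant in our regret bound grows logarithmically with the number of values a variable can take. A separate lower bound shows that nearly this much growth is necessary for every algorithm.

## 1 Introduction

In a graphical bandit problem, contexts and actions are assignments to many discrete variables, and the expected payoff is a sum of unknown local terms. The learner sees only a noisy version of the total. The main result of Amin, Kearns and Syed (2011, Theorem 4) is that for any $\epsilon,\delta\in(0,1]$, an algorithm taking $O(m^{2w}|\mathcal E|)$ steps per round achieves regret

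$$R(T)=O\Big(\frac{dw}{\epsilon^2}\log\frac{Tm|\mathcal E|}{\epsilon\delta}+2|\mathcal A|\epsilon T+\delta T\Big).\tag{1}$$

Here $d$ is the rank of the model, $m$ is the largest domain size, and $(\mathcal A,\mathcal E)$ is a tree decomposition of the action subgraph with bags of size at most $w$. Their Corollary 1 tunes the parameters to obtain

$$R(T)=O\big(dw|\mathcal A|\,T^{2/3}\log(Tm|\mathcal E|)\big).\tag{2}$$

The original proof has two parts. The first is an induction that follows errors through a dynamic program; it is given for trees and omitted for general graphs. The second is a guarantee for "Knows What It Knows" (KWIK) linear regression, quoted from Cesa-Bianchi et al. (2009).

Our proof needs neither part. We keep the outer loop of the algorithm and supply simpler versions of its two subroutines. The idea is that, in any context, the payoffs of a short *fixed* list of actions determine the payoffs of all actions. If only these actions are explored, the whole exploration schedule can be made independent of the noise. Every estimate is then a fixed weighted sum of independent random variables. Within the same running time we obtain

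$$R(T)\le d+8\ln m\cdot\frac{dw}{\epsilon^2}\ln T+2|\mathcal A|\epsilon T.\tag{3}$$

This gives (1) for every $\delta$, with a constant of order $\log m$ on the first term. We also obtain (2), with an absolute constant.

We do not prove (1) with a constant independent of $m$, because that reading of it is false for every algorithm. Section 8 shows that the factor $\ln m$ in (3) is optimal up to $O(\log\log m)$. The proof of (2) and (3), in Sections 5–7, does not depend on that section.

## 2 Related Work

The tools we combine are known. Fishburn (1967) expressed a sum of local functions through its values near a default assignment. Gonzales and Perny (2004) and Braziunas and Boutilier (2005) used this for utility elicitation on graphs. Our Theorem 1 is the junction tree form of Fishburn's identity.

Auer (2002) predicted payoffs by small-norm combinations of past observations, and arranged that the choice of observations be independent of their noise. Related confidence tests underlie KWIK regression (Strehl and Littman, 2007; Cesa-Bianchi et al., 2009). Our estimator is the noise-free estimator of Amin et al. (2011, Section 6.2) with such a test added. Theorem 3 is a form of the standard elliptical potential argument. That integrality can replace regularization in this argument was shown by Woodruff and Yasuda (2022, Theorem 1.5). We include a short direct proof.

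Exploring a small spanning set of actions goes back to Awerbuch and Kleinberg (2008). The closest contextual method we know is SpannerGreedy (Zhu et al., 2022), which relies on a spanner construction and an online regression guarantee. Its companion SpannerIGW and linear Thompson sampling (Agrawal and Goyal, 2013) attain $\sqrt T$ regret. Their analyses are longer, and their bounds carry additional dimension factors, so they do not directly give (1).

For linear bandits with $n$ arbitrary actions per round, Li et al. (2019) showed that the minimax regret contains both $\log n$ and $\log T$. Section 8 exhibits a similar product of logarithms within graphical models. Jin (2026) showed that adaptively chosen action sets can make linear bandits harder by a power of the dimension.

## 3 Preliminaries

The variables $V$ are divided into a nonempty set $A$ of action variables and a set $C$ of context variables. Each takes between $2$ and $m$ values. We write $\mathbf x_S$ for an assignment to $S\subseteq V$. An unknown function $F$ gives each complete assignment an expected payoff in $[0,1]$.

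### 3.1 Learning Protocol

Nature fixes an arbitrary sequence of contexts $\mathbf x_C^1,\dots,\mathbf x_C^T$. In round $t$ the learner sees $\mathbf x_C^t$, plays $\mathbf x_A^t$, and receives an independent payoff in $[0,1]$ with mean $F(\mathbf x_A^t,\mathbf x_C^t)$. Its regret is

$$R(T)=E\sum_{t=1}^T\Big(\max_{\mathbf x_A}F(\mathbf x_A,\mathbf x_C^t)-F(\mathbf x_A^t,\mathbf x_C^t)\Big).$$

Section 7.1 extends (2) to contexts that depend on past play.

### 3.2 Assumption on Payoff Function

**Assumption 1.** *For a known family $\mathcal P\subseteq 2^V$ and unknown real-valued potentials $f_P$, we have $F(\mathbf x)=\sum_{P\in\mathcal P}f_P(\mathbf x_P)$.*

List all values of all potentials in a vector $\mathbf f\in\mathbb R^N$. Then $F(\mathbf x)=\mathbf f\cdot\mathbf v(\mathbf x)$, where the *coefficient vector* $\mathbf v(\mathbf x)\in\{0,1\}^N$ marks the entries selected by $\mathbf x$. The *rank* $d$ is the dimension of the span of the coefficient vectors. No bound on $\|\mathbf f\|$ is assumed.

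### 3.3 Tree Decompositions

The *action subgraph* joins two action variables when some $P\in\mathcal P$ contains both. We are given a tree decomposition of it, with bags $\mathcal A$ of size at most $w$ and tree edges $\mathcal E$. If there is just one bag, we attach an empty one so that $|\mathcal E|\ge1$.

We use two standard properties. The bags containing a given variable form a subtree. Every clique lies in some bag, and hence so does every set $P\cap A$.

## 4 Algorithm Overview

In each round, `BestAct` requests the payoffs of a fixed list of actions in the current context. `PayEst` either answers a request from stored observations or returns $\perp$. At the first $\perp$, the learner plays the requested action and stores the outcome. If all requests are answered, it plays the action that `BestAct` recommends.

Section 5 bounds the loss of the recommendation in terms of the errors in the answers. Section 6 counts the $\perp$'s. Section 7 bounds the errors and adds up the regret.

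## 5 Best Action Subroutine

Choose a default value for each action variable. For an action $\mathbf a$ and a set $S\subseteq A$, let $\mathbf a[S]$ agree with $\mathbf a$ on $S$ and take the default values elsewhere. For a bag $S$, we call the actions $\mathbf a[S]$ the *probes* of $S$. There are at most $m^w$ of them. Fix a context and write $g(\mathbf a)=F(\mathbf a,\mathbf x_C)$.

**Theorem 1.** *For every action $\mathbf a$,*

$$g(\mathbf a)=\sum_{S\in\mathcal A}g(\mathbf a[S])-\sum_{\{S,S'\}\in\mathcal E}g(\mathbf a[S\cap S']).\tag{4}$$

*Proof.* By linearity we may assume that $g$ is a single potential, and so depends only on the variables of one bag $S_0$. Root the tree at $S_0$. If $S$ has parent $S'$, then $S\cap S_0\subseteq S'$, so $g(\mathbf a[S])=g(\mathbf a[S\cap S'])$. Thus every bag but the root cancels against the edge to its parent, leaving $g(\mathbf a[S_0])=g(\mathbf a)$. □

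Every action on the right of (4) is a probe. `BestAct` requests estimates of $g$ at all probes, in a fixed order. It substitutes them into the right side of (4) to get a function $H$, and returns a maximizer of $H$.

**Theorem 2.** *Let $e_S$ be the largest absolute error among the estimates for the probes of $S$. Then `BestAct` returns an action within $4\sum_S e_S$ of optimal, in $O(m^{2w}|\mathcal E|)$ steps.*

*Proof.* Root the tree anywhere and group each edge term with its child bag. This writes $H$ as a sum of tables, one per bag $S$, whose entries each involve at most two probes of $S$. Hence $|H-g|\le2\sum_Se_S$ everywhere, and maximizing $H$ loses at most twice that amount.

The maximization is ordinary variable elimination. Maximize a leaf's table over the variables absent from its parent, add the result to the parent's table, and delete the leaf. Repeat until only the root is left, maximize there, and trace back. This takes $O(wm^w|\mathcal A|)=O(m^{2w}|\mathcal E|)$ steps. □

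## 6 Payoff Estimator Subroutine

`PayEst` has a threshold $\sigma\in(0,1]$, and stores coefficient vectors $\mathbf v_1,\mathbf v_2,\dots$ with their observed payoffs $y_1,y_2,\dots$. Given a request $\mathbf v$, it finds the representation $\mathbf v=\sum_j\alpha_j\mathbf v_j$ of least Euclidean norm $\|\alpha\|$. If a representation exists and $\|\alpha\|\le\sigma$, it answers $\sum_j\alpha_jy_j$. Otherwise it returns $\perp$, observes a payoff for $\mathbf v$, and stores the pair.

Put $W=\sum_j\mathbf v_j\mathbf v_j^\top$, with pseudoinverse $W^+$. For $\mathbf v$ in the range of $W$, the usual least-norm formulas are

$$\alpha_j=\mathbf v_j^\top W^+\mathbf v,\qquad\|\alpha\|^2=\mathbf v^\top W^+\mathbf v.\tag{5}$$

By maintaining $W$, $W^+$ and $\sum_jy_j\mathbf v_j$, we can handle a request in $O(N^2)$ arithmetic operations and store a pair in $O(N^3)$. As in the original theorem, the step count treats a call to `PayEst` as one step.

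**Theorem 3.** *If `PayEst` returns $\perp$ a total of $K\ge1$ times, then $K\le d+2d\sigma^{-2}\ln K$.*

*Proof.* Let $\mathbf v_1,\dots,\mathbf v_K$ span a space of dimension $r\le d$. Keeping only $r$ independent rows of the matrix $[\mathbf v_1\cdots\mathbf v_K]$ preserves all linear relations among its columns. So we may assume that $\mathbf v_k\in\{0,1\}^r$.

Call $\mathbf v_k$ *new* if it is outside the span of its predecessors, and *old* otherwise. Exactly $r$ vectors are new. For an old vector, let $\rho_k$ be the least squared norm of a representation by its predecessors. Since it was stored, $\rho_k>\sigma^2$.

Move the new vectors to the front and renumber. No old vector's value of $\rho$ changes: the predecessors it gains are independent modulo the span of those it had, so they get coefficient zero in any representation.

Now let $W_k=\sum_{j\le k}\mathbf v_j\mathbf v_j^\top$. The matrix $W_r$ is positive definite with integer entries, so $\det W_r\ge1$. For $k>r$, the matrix determinant lemma and (5) give $\det W_k=(1+\rho_k)\det W_{k-1}$. The diagonal entries of $W_K$ are at most $K$, so Hadamard's inequality yields

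$$(1+\sigma^2)^{K-r}\le\prod_{k>r}(1+\rho_k)\le\det W_K\le K^r.\tag{6}$$

Take logarithms and use $\ln(1+\sigma^2)\ge\sigma^2/2$. □

## 7 Graphical Bandits Algorithm

We place the two subroutines in the outer loop of Amin et al. (2011).

**Algorithm 1** (`GraphicalBandits`). In each round $t$:

1. Run `BestAct`, passing each requested probe $\mathbf a$ to `PayEst` as $\mathbf v(\mathbf a,\mathbf x_C^t)$.
2. *Explore.* At the first $\perp$, play that probe, give the payoff to `PayEst`, and end the round.
3. *Exploit.* If no $\perp$ occurs, play the output of `BestAct` and discard the payoff.

**Theorem 4.** *For every $\sigma\in(0,1]$, Algorithm 1 takes $O(m^{2w}|\mathcal E|)$ steps per round, and*

$$R(T)\le d+\frac{2d\ln T}{\sigma^2}+4|\mathcal A|\sigma T\sqrt{w\ln m}.$$

*Proof.* Theorem 2 gives the step count. Each exploration round costs at most $1$, so Theorem 3 with $K\le T$ accounts for the first two terms.

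Neither the list of probes nor the test for $\perp$ looks at a payoff. The context sequence therefore determines which rounds explore, which vectors are stored, and all the weights $\alpha$. In particular, the noises $\eta_j=y_j-\mathbf f\cdot\mathbf v_j$ are independent with mean zero.

Fix an exploitation round. The answer to a request $\mathbf v=\sum_j\alpha_j\mathbf v_j$ has error $\xi=\sum_j\alpha_j\eta_j$. Hoeffding's lemma says that $Ee^{\lambda(Y-EY)}\le e^{\lambda^2/8}$ for any $Y\in[0,1]$ and real $\lambda$. Since $\|\alpha\|\le\sigma$, it gives $Ee^{\pm\lambda\xi}\le e^{\lambda^2\sigma^2/8}$. Summing over both signs and all probes of a bag $S$, and using Jensen's inequality,

$$\exp(\lambda E[e_S])\le E\exp(\lambda e_S)\le 2m^we^{\lambda^2\sigma^2/8}\le m^{2w}e^{\lambda^2\sigma^2/8}.$$

The choice $\lambda=4\sqrt{w\ln m}/\sigma$ gives $E[e_S]\le\sigma\sqrt{w\ln m}$. By Theorem 2, the round has expected regret at most $4|\mathcal A|\sigma\sqrt{w\ln m}$. □

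**Corollary 1.** *With $\sigma=\epsilon/(2\sqrt{w\ln m})$, Algorithm 1 satisfies (3). With $\sigma=T^{-1/3}$, it satisfies*

$$R(T)\le d+\big(2d\ln T+4|\mathcal A|\sqrt{w\ln m}\big)T^{2/3},$$

*and hence (2) with an absolute constant.*

This completes the proof of the main result.

### 7.1 Adaptive Contexts

Suppose Nature may choose each context after seeing the earlier rounds, and each payoff has the correct mean conditional on the past. With $\sigma=T^{-1/3}$, the next bound shows that (2) still holds.

**Theorem 5.** *For adaptive contexts, $R(T)\le d+2d\sigma^{-2}\ln T+2|\mathcal A|\sigma T\sqrt{d(1+\ln T)}$.*

*Proof.* Theorems 2 and 3 are unaffected. Let $W_t$ and $\mathbf s_t$ be the values of $W$ and $\sum_j\eta_j\mathbf v_j$ after round $t$, and set $Z_t=\mathbf s_t^\top W_t^+\mathbf s_t$. By (5) and Cauchy–Schwarz, every answer in round $t+1$ has error at most $\sigma\sqrt{Z_t}$.

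If $\mathbf v$ is stored in round $t$, then just before its payoff is drawn, $Z_t$ has conditional mean at most

$$\mathbf s_{t-1}^\top W_t^+\mathbf s_{t-1}+\tfrac14\mathbf v^\top W_t^+\mathbf v.$$

The first term is at most $Z_{t-1}$, since an extra vector cannot increase the least norm of a representation. The quantity $\mathbf v^\top W_t^+\mathbf v$ equals $1$ for a new vector and $\rho/(1+\rho)\le\ln(1+\rho)$ for an old one. Summing and using (6) gives $EZ_t\le d(1+\ln T)/4$. Now apply Jensen's inequality and Theorem 2. □

## 8 Regret and Domain Size

We now show that the constant in (1) has to grow with $m$.

**Theorem 6.** *For infinitely many $m$, there are a model with one action variable and a fixed context sequence of length*

$$T=\Omega\Big(d\log(Tm)\cdot\frac{\log m}{\log\log m}\Big)$$

*such that every algorithm has $R(T)\ge T/32$ for some $F$ in the model.*

Here $w=|\mathcal E|=1$ and $|\mathcal A|=2$. Take $\epsilon=\delta$ to be a constant small enough that the last two terms of (1) contribute at most $T/64$. The first term must then carry a factor $\Omega(\log m/\log\log m)$.

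*Proof.* Let $q\ge8$ be a power of two, and put

$$B=q(q-1)^q,\qquad r=q^{3q},\qquad m=2r^3,\qquad\tau=\lfloor r^2\ln r/1000\rfloor.$$

Note that $6B\le\sqrt r$. The action has $m$ values. A context consists of $q+2$ groups of binary variables: $z=(z_1,\dots,z_q)$ with each $z_i\in\{0,1\}^q$, and $y,y'\in\{\pm1\}^r$. The sets in $\mathcal P$ consist of the action variable and one variable from each group.

The resulting function space is spanned by products of a function of the action and one affine function of each group. Hence

$$d\le m(q+1)^q(r+1)^2=O(Br^5/q).$$

*Stages.* In $\{0,1\}^q$, call $q-1$ of the unit vectors *early*, and associate with each such $e$ the linear form $\langle e,\cdot\rangle$. For each of the $q-1$ nonconstant rows $h$ of the Sylvester–Hadamard matrix, call $(\mathbf 1+h)/2$ *late*, and associate with it the form $\frac2q\langle h,\cdot\rangle$. Each form is bounded by $1$ in absolute value on $\{0,1\}^q$. It equals $1$ at its own vector and $0$ at the other vectors of the same kind. A late form equals $\pm2/q$ at every early vector.

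For $p=1,\dots,q$ in turn, list all $z$ whose first $p$ groups are late and whose other groups are early. This gives points $c_1,\dots,c_B$. Let $g_\beta(z)$ be the product, over the $q$ groups, of the forms associated with $c_\beta$. Then

$$|g_\beta|\le1,\qquad g_\beta(c_\beta)=1,\qquad\sum_{\gamma\le\beta}g_\beta(c_\gamma)^2\le2.\tag{7}$$

Indeed, if $c_\beta$ has $p$ late groups, then the points with $p'\le p$ late groups contribute at most $(4(q-1)/q^2)^{p-p'}\le2^{-(p-p')}$ to the sum.

*Codewords.* Weil's bound (Lidl and Niederreiter, 1997, Theorem 5.38) states that a polynomial $\phi$ of odd degree $n$ over $\mathbb F_r$ satisfies $\big|\sum_x(-1)^{\operatorname{Tr}\phi(x)}\big|\le(n-1)\sqrt r$. The polynomials $a_1x+a_3x^3+a_5x^5+a_7x^7$ therefore give $r^4$ *codewords* $((-1)^{\operatorname{Tr}\phi(x)})_x\in\{\pm1\}^r$ whose pairwise inner products are at most $6\sqrt r$ in absolute value.

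Choose disjoint sets $U_1,\dots,U_B$ of $r^3$ codewords each, and let

$$\psi_u(y,y')=\langle u,y\rangle\langle u,y'\rangle/r^2.$$

Then $\psi_u(u,u)=1$, and $|\psi_u(u',u')|\le36/r$ for every other codeword $u'$. The Gram matrix of at most $B$ distinct codewords has norm at most $r+6B\sqrt r\le2r$. By Cauchy–Schwarz, the sum of their $|\psi_u|$ is thus at most $2$ everywhere.

*The instance.* Assign each chosen codeword $u$ an action $\pi(u)$, using an independent uniformly random injection on each $U_\beta$. Payoffs are Bernoulli with mean

$$F(a,z,y,y')=\frac12+\frac18\sum_{\beta=1}^B\ \sum_{u\in U_\beta:\ \pi(u)=a}g_\beta(z)\psi_u(y,y').$$

This function lies in the model. Each action has at most $B$ terms, so $F\in[1/4,3/4]$, even if a term is deleted.

In stage $\beta=1,\dots,B$, Nature takes each $u\in U_\beta$ in turn and shows $(c_\beta,u,u)$ for $\tau$ rounds, which we call *episode $u$*. Thus $T=Br^3\tau=\Omega(qd\ln r)$. Since $\ln(Tm)=O(\ln r)$ and $q=\Theta(\log m/\log\log m)$, the horizon is as claimed.

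During episode $u$, the terms other than that of $u$ change any action's mean by at most $\frac18\cdot36B/r\le1/32$. So every action other than $\pi(u)$ has regret at least $1/16$. Let $p_u$ be the probability, including the draw of $\pi$, that $\pi(u)$ is played at some time in episode $u$. It suffices to show that $p_u$ averages at most $1/2$ over each $U_\beta$.

*Information.* For $u\in U_\beta$, consider two joint laws of $\pi$ and the history. Under $\mathbb P_u$, the term of $u$ is deleted from $F$ from the start of episode $u$ onward. Under $\mathbb Q_u$, it is deleted throughout.

Under $\mathbb P_u$, the event that $\pi(u)$ is played in episode $u$ still has probability $p_u$, because the deletion has no effect before the first such play. Under $\mathbb Q_u$, given the rest of $\pi$, the action $\pi(u)$ is uniform on $r^3+1$ values and independent of the history. The event then has probability at most $\tau/r^3\le r^{-1/2}$. The data processing inequality gives

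$$\mathrm{KL}(\mathbb P_u\|\mathbb Q_u)\ge\tfrac12p_u\ln r-\ln2.\tag{8}$$

By the chain rule, this divergence is an expected sum over the rounds before episode $u$ in which $\pi(u)$ is played. The expectation is under the true law, which agrees with $\mathbb P_u$ on those rounds. Bernoulli laws with means in $[1/4,3/4]$ that differ by $\Delta$ have divergence at most $16\Delta^2/3$. Such a round in stage $\gamma$ therefore contributes at most $108\,g_\beta(c_\gamma)^2/r^2$.

Since $\pi$ is injective on $U_\beta$, each round contributes for at most one $u\in U_\beta$. Each stage has $r^3\tau$ rounds, so (7) yields

$$\frac1{r^3}\sum_{u\in U_\beta}\mathrm{KL}(\mathbb P_u\|\mathbb Q_u)\le\frac{216\,\tau}{r^2}\le0.216\ln r.$$

By (8) and $r\ge2^{72}$, the average of $p_u$ is at most $0.432+2/72<1/2$. The regret averaged over $\pi$ is therefore at least $T/32$, and the same holds for some fixed $\pi$. □

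## 9 Conclusions and Future Work

A fixed list of probes turns action selection into standard variable elimination and makes the exploration schedule deterministic. The regret bound then follows from elementary estimates. It remains to close the $\log\log m$ gap between (3) and Theorem 6. We would also like to know whether an equally short argument gives an efficient algorithm with regret $\widetilde O(|\mathcal A|\sqrt{dwT})$.
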